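# Burn-In and the Price of Robustness in Offline Distributionally Robust Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In tabular reinforcement learning (RL), optimal sample complexity is attainable without a burn-in, and robustness to total variation (TV) perturbations does not make learning harder. This paper shows that both facts fail under linear representations. For offline $d$-rectangular robust linear Markov decision processes (MDPs) with horizon $H$ and uncertainty level $\rho$, the minimax number of trajectories needed for $\epsilon$-accuracy is, up to logarithmic factors,

$$
\min\Big\{dM,\; M+\frac1{d^{\rm b}_{\min}}\Big\},\qquad M=\frac{C^\star_{\rm rob}\,d\,H^2\min\{H,1/\rho\}^2}{\epsilon^2}.
$$

Here $C^\star_{\rm rob}$ is the clipped single-policy concentrability coefficient and $d^{\rm b}_{\min}$ is the smallest positive visitation probability of the data. Every algorithm must therefore pay either a burn-in or a second factor of $d$, and one algorithm pays only the cheaper of the two. Moreover, robustness can raise the sample complexity by a factor of $\widetilde\Omega(dH)$ over standard RL, even when the behavior policy is known, is uniform, and covers every policy.

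## 1 Introduction

Distributionally robust offline RL uses data from a nominal environment to learn a policy that performs well in all nearby environments. For large state spaces, a basic model is the $d$-rectangular robust linear MDP (Lin-RMDP). Its transitions are known mixtures of $d$ unknown distributions, each of which an adversary may perturb.

Wang, Shi and Chi (2024) proved that under TV uncertainty and partial coverage, their algorithm DROP needs

$$
\widetilde O\Big(\frac{C^\star_{\rm rob}d^2H^4}{\epsilon^2}+\frac1{d^{\rm b}_{\min}}\Big)
$$

trajectories. They left open a lower bound for the entire range of uncertainty levels.

Two features of this guarantee stand out. It is quadratic in $d$. It also contains a burn-in $1/d^{\rm b}_{\min}$, which is at least the number of states that the data can visit at any one step. The tabular theory suggests that both are artifacts. There, the optimal rate is linear in the number of states and needs no burn-in (Li et al., 2024), and with a generative model TV robustness comes at no statistical cost (Shi et al., 2023). This leads to the following question:

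> *Can robust offline RL with linear representations avoid both the burn-in and the second factor of $d$, and is it as easy as standard offline RL?*

### 1.1 Main contribution

The answer to both parts is no. Write $L=\min\{H,1/\rho\}$.

- We give an algorithm, DROP+, that needs $\widetilde O(C^\star_{\rm rob}d^2H^2L^2/\epsilon^2)$ trajectories with no burn-in. After the burn-in it automatically saves a factor of $d$ (Theorem 1).
- We prove a matching lower bound for every $\rho\in[0,1)$, including the transition between these two regimes (Theorem 2 and Corollary 1). Thus a burn-in is worth exactly a factor of $d$, up to logarithms. The case $\rho=0$ covers standard linear MDPs.
- We show that robustness is polynomially costly. On a class of well-covered instances, standard RL needs $\widetilde O(dH^3/\epsilon^2)$ trajectories, while robust RL needs $\widetilde\Omega(d^2H^4/\epsilon^2)$ whenever $\epsilon/H^2\lesssim\rho\le1/H$ (Corollary 2).

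The lower bounds require $C^\star_{\rm rob}$ to be allowed to exceed a universal constant, and $\epsilon\lesssim(1-\rho)H$. We do not optimize constants.

| Result | Number of trajectories |
|---|---|
| Blanchet et al. (2023) | $C_1^\star d^4H^4/\epsilon^2$ |
| DROP (Wang et al., 2024) | $C^\star_{\rm rob}d^2H^4/\epsilon^2+1/d^{\rm b}_{\min}$ |
| **DROP+ (this work)** | $\min\{C^\star_{\rm rob}d^2H^2L^2/\epsilon^2,\ C^\star_{\rm rob}dH^2L^2/\epsilon^2+1/d^{\rm b}_{\min}\}$ |
| **Lower bound (this work)** | $\min\{C^\star_{\rm rob}d^2H^2L^2/\epsilon^2,\ C^\star_{\rm rob}dH^2L^2/\epsilon^2+1/d^{\rm b}_{\min}\}$ |

*Table 1: Sample complexity under partial coverage, up to logarithmic factors. The unclipped coefficient $C_1^\star$ satisfies $C^\star_{\rm rob}\le dC_1^\star$.*

### 1.2 Related works

**Finite-sample guarantees for linear MDPs.** Pessimistic value iteration is due to Jin et al. (2021). The sharper bounds of Yin et al. (2022) and Xiong et al. (2023) require a burn-in governed by the smallest eigenvalue of the feature covariance. Dimension-free population bounds for policy evaluation also require a burn-in (Duan and Wang, 2020; Amortila et al., 2026). The dimension-dependent lower bounds that originate in Zanette et al. (2021) use exponentially many actions. Ours use three.

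**Distributionally robust RL with linear MDPs.** The model was studied by X. Ma et al. (2022) and Blanchet et al. (2023). Under full coverage and a burn-in, Liu and Xu (2024) obtained instance-dependent guarantees and exploited the fact that robust values have range at most $L$. They also proved a lower bound, which is a factor $\widetilde O(\sqrt d)$ below their upper bound on the sub-optimality. Tang et al. (2024) treat a regularized variant. Our algorithm builds on the coordinatewise penalty of Wang et al. (2024) and Liu and Xu (2024), and on the subsampling idea of Li et al. (2024).

**Estimating the unseen.** Our priors use the Chebyshev moment-matching method of Wu and Yang (2019). The closest precedent for our lower bound is C. Ma et al. (2022). They showed that in bandit policy evaluation, not knowing the behavior policy costs a factor of the support size of the target policy, up to a logarithm. In our instances the behavior policy is known and the optimal policy never uses a rare feature. The difficulty reaches the optimal policy through correlations between features and through the nonlinearity of the robust Bellman operator.

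**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta(X)$ for the distributions on $X$, $e_i$ for a standard basis vector, and $\mathbf 1_s$ for the point mass at $s$. For a signed measure $\mu$, let $\mu(f)=\sum_s\mu(s)f(s)$. Let $[U]_\alpha=\min\{U,\alpha\}$, $x_+=\max\{x,0\}$ and $\|x\|_A^2=x^\top Ax$. The pseudoinverse of $A$ is $A^\dagger$, and $\operatorname{clip}_{[a,b]}$ is the projection onto $[a,b]$. The letters $c,c'$ denote positive universal constants.

## 2 Problem Setup

**Lin-RMDPs.** We use the model of Wang et al. (2024). The state space $\mathcal S$ and action space $\mathcal A$ are finite but arbitrarily large.

**Assumption 1 (Lin-RMDPs).** There are a known map $\phi:\mathcal S\times\mathcal A\to\Delta([d])$, unknown factors $\mu^0_{h,i}\in\Delta(\mathcal S)$, and unknown vectors $\theta_h$ with $\|\theta_h\|_2\le\sqrt d$, such that

$$
P^0_h(\cdot\mid s,a)=\sum_{i=1}^d\phi_i(s,a)\mu^0_{h,i},\qquad r_h(s,a)=\phi(s,a)^\top\theta_h\in[0,1].
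$$

For $\rho\in[0,1]$, let $\mathcal U^\rho(\mu)=\{\mu'\in\Delta(\mathcal S):\frac12\|\mu'-\mu\|_1\le\rho\}$. The uncertainty set $\mathcal P^\rho$ consists of the kernels whose rows have the form $\sum_i\phi_i(s,a)\mu_i$ with $\mu_i\in\mathcal U^\rho(\mu^0_{h,i})$.

**Robust values.** A Markov policy $\pi$, possibly randomized, has robust value $V_h^{\pi,\rho}=\inf_{P\in\mathcal P^\rho}V_h^{\pi,P}$. These values and their optimal counterparts $V^{\star,\rho},Q^{\star,\rho}$ satisfy the Bellman equations (Iyengar, 2005) with the operator

$$
(\mathbb B_hV)(s,a)=r_h(s,a)+\sum_i\phi_i(s,a)\inf_{\mu\in\mathcal U^\rho(\mu^0_{h,i})}\mu(V).
$$

Let $\pi^\star$ be greedy for $Q^{\star,\rho}$, with ties broken toward the smallest action.

**Offline data.** We observe $K$ i.i.d. trajectories, including rewards, generated by a behavior policy $\pi^{\rm b}$ under $P^0$ from an initial distribution $\zeta$. Let $d_h^{\pi,P}$ denote the state-action distribution at step $h$, and let $d_h^{\rm b}=d_h^{\pi^{\rm b},P^0}$. Define

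$$
G_h=\mathbb E_{d_h^{\rm b}}[\phi\phi^\top],\qquad \kappa=\min_h\lambda_{\min}(G_h),\qquad d^{\rm b}_{\min}=\min\{d_h^{\rm b}(s,a):d_h^{\rm b}(s,a)>0\}.
$$

Let $v_{h,i}=\sup_u u_i^2/(u^\top G_hu)$, which equals $(G_h^{-1})_{ii}$ when $G_h$ is invertible. The clipped concentrability coefficient of Wang et al. (2024, Assumption 3) is

$$
C^\star_{\rm rob}=\max_{h,\,i,\,P\in\mathcal P^\rho}\ d\,v_{h,i}\,\min\Big\{\mathbb E_{d_h^{\pi^\star,P}}[\phi_i^2],\ \frac1d\Big\},\tag{1}
$$

with the conventions $0/0=0$ and $0\cdot\infty=0$.

**Learning goal.** Let $\operatorname{SubOpt}(\pi)=V_1^{\star,\rho}(\zeta)-V_1^{\pi,\rho}(\zeta)$. Fix $d,H,\rho$. We define $K^\star(\epsilon;C,p)$ as the smallest $K$ for which some algorithm achieves $\operatorname{SubOpt}\le\epsilon$ with probability at least $0.9$ on every instance with $C^\star_{\rm rob}\le C$ and $d^{\rm b}_{\min}\ge p$. Taking $p=0$ removes the second restriction. Throughout,

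$$
L=\min\{H,1/\rho\},\qquad M=\frac{CdH^2L^2}{\epsilon^2}.
$$

## 3 Algorithm and Performance Guarantees

### 3.1 Two empirical robust Bellman operators

For a signed measure $\mu$ and a function $U:\mathcal S\to[0,L]$, put

$$
F(\mu,U)=\max_{\alpha\in[0,L]}\big\{\mu([U]_\alpha)-\rho\alpha\big\}.
$$

We use the following form of the standard TV duality, proved in Appendix A.

**Lemma 1.** If $\mu\in\Delta(\mathcal S)$, then $0\le F(\mu,U)\le(1-\rho)\max U$ and

$$
\inf_{\mu'\in\mathcal U^\rho(\mu)}\mu'(U)=F(\mu,U)+\rho\min U .
$$

The term $\rho\min U$ is the same for every action. The algorithm omits it, and so never has to optimize over the state space.

Assume $K$ is even, and split the trajectories into halves $\mathcal D^{\rm aux}$ and $\mathcal D^{\rm main}$. Write $\phi_h^k=\phi(s_h^k,a_h^k)$ and $\xi=\log(5dHK/\delta)$.

**A ridge estimator.** Let $\Lambda_h=\xi I+\sum_{k\in\mathcal D^{\rm aux}}\phi_h^k(\phi_h^k)^\top$, and set

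$$
\widehat\mu^{(1)}_{h,i}=\sum_{k\in\mathcal D^{\rm aux}}(e_i^\top\Lambda_h^{-1}\phi_h^k)\,\mathbf 1_{s_{h+1}^k},\qquad \Gamma^{(1)}_{h,i}=4L\sqrt{d\xi}\,\|e_i\|_{\Lambda_h^{-1}}.
$$

**A subsampled unbiased estimator.** Let $N_h^{\rm aux}(s,a)$ and $N_h^{\rm main}(s,a)$ be the visit counts in the two halves. Set $N_h^{\rm trim}(s,a)=\lceil N_h^{\rm aux}(s,a)/3\rceil$ if $N_h^{\rm aux}(s,a)\ge8\xi$, and $N_h^{\rm trim}(s,a)=0$ otherwise. Let $\mathcal T_h$ contain, for each $(s,a)$, its first $N_h^{\rm trim}(s,a)$ transitions at step $h$ in $\mathcal D^{\rm main}$. With $\Sigma_h=\sum_{k\in\mathcal T_h}\phi_h^k(\phi_h^k)^\top$, set

$$
\widehat\mu^{(2)}_{h,i}=\sum_{k\in\mathcal T_h}(e_i^\top\Sigma_h^{\dagger}\phi_h^k)\,\mathbf 1_{s_{h+1}^k},\qquad \Gamma^{(2)}_{h,i}=2L\sqrt{\xi}\,\|e_i\|_{\Sigma_h^{\dagger}}.
$$

We put $\Gamma^{(2)}_{h,i}=\infty$ if $e_i\notin\operatorname{range}(\Sigma_h)$, or if $N^{\rm trim}>N^{\rm main}$ anywhere.

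**Rewards.** If $e_i$ lies in the span of the step-$h$ features of $\mathcal D^{\rm aux}$, the observed rewards determine $\theta_{h,i}$, and we set $\underline\theta_{h,i}=\theta_{h,i}$. Otherwise, let

$$
\underline\theta_{h,i}=\max\Big\{e_i^\top\Lambda_h^{-1}\sum_{k\in\mathcal D^{\rm aux}}\phi_h^kr_h^k-\sqrt{d\xi}\,\|e_i\|_{\Lambda_h^{-1}},\ -\sqrt d\Big\}.
$$

### 3.2 DROP+: pessimistic value iteration with the better confidence bound

Let $L_{H+1}=0$ and $L_h=1+(1-\rho)L_{h+1}$, so that $L_h\le L$.

> **Algorithm 1 (DROP+).** Set $\widehat U_{H+1}=0$. For $h=H,\dots,1$:
>
> 1. For each $i\in[d]$, set $\widehat u_{h,i}=\operatorname{clip}_{[0,L_h-1]}\Big(\max_{j\in\{1,2\}}\big\{F(\widehat\mu^{(j)}_{h,i},\widehat U_{h+1})-\Gamma^{(j)}_{h,i}\big\}\Big)$.
> 2. Set $\widehat Q_h=\operatorname{clip}_{[0,1]}(\phi^\top\underline\theta_h)+\phi^\top\widehat u_h$.
> 3. Set $\widehat\pi_h(s)\in\arg\max_a\widehat Q_h(s,a)$ and $\widehat U_h(s)=\max_a\widehat Q_h(s,a)$.

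The algorithm uses neither $C^\star_{\rm rob}$ nor $d^{\rm b}_{\min}$. Each evaluation of $F$ maximizes a piecewise linear function of one variable with at most $K$ breakpoints.

### 3.3 Performance guarantees of DROP+

**Theorem 1.** Suppose Assumption 1 holds and let $\delta\in(0,1)$. With probability at least $1-\delta$, DROP+ satisfies

$$
\operatorname{SubOpt}(\widehat\pi)\le40HL\sqrt{\frac{C^\star_{\rm rob}\,d^2\,\xi}{K}}.
$$

If $K\ge32\xi/d^{\rm b}_{\min}$, then on the same event

$$
\operatorname{SubOpt}(\widehat\pi)\le28HL\sqrt{\frac{C^\star_{\rm rob}\,d\,\xi}{K}}.
$$

The proof is in Appendix B. The first bound holds even if no state is ever visited twice. It needs no subsampling because a coordinatewise penalty is linear in $\phi$, so the value estimates lie in a class with only $O(d)$ parameters.

At the cost of a factor $H$ in the sample size, two other conditions also remove the second factor of $d$.

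**Proposition 1.** Let $K$ be a multiple of $H$. Suppose that either (i) $K\ge4H\xi/\kappa$, or (ii) the learner is given $G_1,\dots,G_H$. Then a variant of DROP+ satisfies $\operatorname{SubOpt}(\widehat\pi)\le cHL\sqrt{C^\star_{\rm rob}dH\xi/K}$ with probability at least $1-\delta$.

## 4 Matching Lower Bounds and the Price of Robustness

### 4.1 The burn-in is unavoidable

Our main result is the following theorem, proved in Appendix C.

**Theorem 2.** Let $d\ge8$, $H\ge4$, $C\ge2^{21}$, $\rho\in[0,1)$ and $0<\epsilon\le2^{-19}(1-\rho)H$. In each case below there is a finite family of instances with $d$ states, three actions, $C^\star_{\rm rob}\le C$, and common $\phi,r,\zeta,\pi^{\rm b}$, such that every algorithm has $\operatorname{SubOpt}>\epsilon$ with probability at least $1/4$ on some member.

**(a)** $K\le2^{-55}M$. The members satisfy $d^{\rm b}_{\min}\ge(1-\rho)^2/(CdL^2)$.

**(b)** $K\le2^{-60}nM/\lceil\log_2(8n)\rceil$ for an integer $1\le n\le d/8$. The members satisfy

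$$
1/d^{\rm b}_{\min}\le nM,\qquad 1/\kappa\le nM+Cd^2 .
$$

If in addition $\epsilon\le2^{-17}\rho HL$, then in case (b) the policy $\pi^{\rm b}$ is uniform and

$$
d_h^{\pi,P^0}(s,a)\le96\,d_h^{\rm b}(s,a)\qquad\text{for all }\pi,h,s,a.\tag{2}
$$

**Corollary 1 (Minimax sample complexity).** Under the conditions of Theorem 2, for every $0\le p\le(1-\rho)^2/(CdL^2)$,

$$
\frac{c}{\log d}\,\min\Big\{dM,\ M+\frac1p\Big\}\ \le\ K^\star(\epsilon;C,p)\ \le\ c'\log(dHM)\,\min\Big\{dM,\ M+\frac1p\Big\}.
$$

The allowed range of $p$ contains the whole transition, because $CdL^2/(1-\rho)^2\le2^{-38}M$. Up to logarithms, the sample complexity is the median of $M$, $1/p$ and $dM$.

On each fixed instance, Theorem 1 eventually gives the rate that is linear in $d$. Over all instances, however, the quadratic rate persists for arbitrarily small $\epsilon$. So no burn-in that depends only on $(d,H,\rho,C)$ can reduce the leading term below order $dM/\log d$.

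A burn-in that is sublinear in $1/\kappa$ or $1/d^{\rm b}_{\min}$ cannot do so either, since both quantities are at most $2dM$ on the hard instances. When $H\ll d$, Proposition 1(ii) shows that the obstacle is the learner's ignorance of the feature covariance.

**Where the factor $d$ comes from.** In the hard instances, the data reveal each relevant factor only after mixing it, with a small weight $\beta$, with an average of $n$ nuisance factors. Each nuisance factor can be observed at a state of probability about $\tau$.

The covariance matrix treats the $n$ nuisance errors as independent, so they add only $O(\beta^2/(n\tau))$ to $v_{h,i}$. When $K\tau\ll1$, most nuisance states are never seen, and their errors can all have the same sign. The learner cannot extrapolate from the states it has seen, because the unknown visitation probabilities may be correlated with the outcomes.

### 4.2 Robust RL is harder than standard RL

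Call an instance *well covered* if it has at most $d$ states, three actions, known rewards, a uniform behavior policy, $C^\star_{\rm rob}\le C$, and all-policy coverage (2).

**Corollary 2 (Price of robustness).** Under the conditions of Theorem 2, the minimax sample complexity over well-covered instances is

$$
\begin{cases}\widetilde O\big(dH^3/\epsilon^2\big)&\text{if }0\le\rho\le\epsilon/(2H^2),\\[2pt] \widetilde\Theta\big(Cd^2H^2L^2/\epsilon^2\big)&\text{if }\rho\ge2^{17}\epsilon/H^2.\end{cases}
$$

Thus the sample complexity jumps by a factor of $\widetilde\Omega(dH)$ while $\rho$ changes only by a constant factor. It stays at that level until $\rho=1/H$ and then decreases like $\rho^{-2}$.

The reason is that observing an action need not reveal its robust value. In our instances, an action mixes factors whose success probabilities are $\rho+t$ and $\rho-t$. Its nominal success probability is $\rho$ for every $t$. The adversary lowers each probability by $\rho$ but cannot go below zero, which leaves a robust success probability of $t/2$.

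## 5 Conclusion

We determined the minimax sample complexity of offline Lin-RMDPs with TV uncertainty under clipped concentrability, up to logarithmic factors. A learner must pay either a burn-in or an additional factor of the dimension, and robustness can cost a factor of $dH$ even with well-covered data.

Our lower bounds do not cover $C$ close to $1$, and the bounds in terms of $\kappa$ match only up to a factor of $H$. Closing these gaps and finding the exact logarithmic factors remain open.

## A Technical Lemmas

### A.1 Proof of Lemma 1

We have $\mu([U]_\alpha)-\rho\alpha=\int_0^\alpha(\mu(U>t)-\rho)\,dt$, and the integrand is nonincreasing. Hence

$$
F(\mu,U)=\int_0^L(\mu(U>t)-\rho)_+\,dt,
$$

which gives the bounds on $F$.

Let $\mu'\in\mathcal U^\rho(\mu)$. Then $\mu'(U>t)=1$ for $t<\min U$, and $\mu'(U>t)\ge(\mu(U>t)-\rho)_+$ for $t\ge\min U$. Equality holds for all such $t$ if we move mass $\rho$ from the highest-valued states to a minimizer of $U$. Integrating over $t$ proves the identity. ∎

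### A.2 Preliminary facts

**Lemma 2 (Abbasi-Yadkori et al., 2011, Theorem 1).** Let $x_1,\dots,x_N$ be predictable vectors with $\|x_k\|_2\le1$, and let the $\eta_k$ be conditionally $\sigma$-sub-Gaussian martingale differences. Put $\Lambda=\lambda I+\sum_kx_kx_k^\top$ with $\lambda>0$. With probability at least $1-\delta'$,

$$
\Big\|\sum_kx_k\eta_k\Big\|^2_{\Lambda^{-1}}\le\sigma^2\big(d\log(1+N/\lambda)+2\log(1/\delta')\big).
$$

**Lemma 3.** Let $x_1,\dots,x_N$ be i.i.d. with $\|x_k\|_2\le1$ and $\mathbb E[x_kx_k^\top]=G$. With probability at least $1-de^{-\xi}$, we have $\xi I+\sum_kx_kx_k^\top\succeq NG/2$.

*Proof.* For independent symmetric matrices $X_k$, Tropp (2012, Lemma 3.4) gives $\mathbb E\operatorname{tr}\exp(\sum X_k)\le\operatorname{tr}\exp(\sum\log\mathbb Ee^{X_k})$. Also $\log\mathbb Ee^{-xx^\top}\preceq\mathbb Ee^{-xx^\top}-I\preceq-G/2$. Therefore $\mathbb E\operatorname{tr}\exp(NG/2-\sum_kx_kx_k^\top)\le d$. Markov's inequality finishes the proof. ∎

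**Lemma 4.** Let $H\ge4$ and $a=\min\{7/8,2/L\}$. Suppose that $x_h\in[0,1]$, $x_1=1/2$, and

$$
x_{h+1}\ge(1-a)x_h+\tfrac\rho3(1-x_h).
$$

Then $x_h\ge1/32$ for all $h\le H$.

*Proof.* If $L=H$, then $x_h\ge\frac12(1-2/H)^H\ge1/32$. Otherwise $a\le\min\{7/8,2\rho\}$. The right side of the recursion is affine in $x_h$, and is at least $1/32$ both at $x_h=1/32$ and at $x_h=1$. The claim follows by induction. ∎

**Lemma 5.** Let $\ell\ge1$ and $R=(8\ell+1)^2$. There are points $y_0,\dots,y_\ell\in[1,R]$ and nonzero weights $\sigma_0,\dots,\sigma_\ell$ such that

$$
\sum_t|\sigma_t|=1,\qquad\sum_{t:\,\sigma_t<0}|\sigma_t|\le\frac1{64},\qquad\sum_t\sigma_ty_t^k=0\quad(1\le k\le\ell).
$$

*Proof.* Let $T(y)=T_\ell\big(\frac{R+1-2y}{R-1}\big)$, where $T_\ell$ is the Chebyshev polynomial. Let $y_0<\dots<y_\ell$ be its extreme points in $[1,R]$, so that $T(y_t)=(-1)^t$.

The Lagrange weights $\lambda_t=\prod_{r\ne t}y_r/(y_r-y_t)$ have sign $(-1)^t$. They satisfy $\sum_t\lambda_tP(y_t)=P(0)$ for every polynomial $P$ of degree at most $\ell$. In particular $\sum_t\lambda_t=1$, the moments of orders $1,\dots,\ell$ vanish, and

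$$
\|\lambda\|_1=T(0)=\cosh\Big(\ell\log\frac{\sqrt R+1}{\sqrt R-1}\Big)\le\cosh\frac14\le\frac{32}{31}.
$$

Take $\sigma=\lambda/\|\lambda\|_1$. Its negative mass is $\frac12(1-1/\|\lambda\|_1)\le1/64$. ∎

## B Analysis for DROP+

### B.1 From confidence bounds to sub-optimality

Write $u_{h,i}=F(\mu^0_{h,i},\widehat U_{h+1})$. By construction $0\le\widehat U_h\le L_h$, so Lemma 1 gives $u_{h,i}\in[0,L_h-1]$.

**Lemma 6.** Suppose that for some $\eta>0$ and all $h,i$,

$$
\underline\theta_{h,i}\le\theta_{h,i},\qquad\widehat u_{h,i}\le u_{h,i},\qquad \mathrm{err}_{h,i}:=(\theta_{h,i}-\underline\theta_{h,i})+(u_{h,i}-\widehat u_{h,i})\le\eta\sqrt{v_{h,i}}.
$$

Then $\operatorname{SubOpt}(\widehat\pi)\le2\eta H\sqrt{C^\star_{\rm rob}d}$.

*Proof.* Let $o_h=\rho\sum_{t>h}\min\widehat U_t$ and $\widehat V_h=\widehat U_h+o_h$. Lemma 1 gives $\mathbb B_h\widehat V_{h+1}=r_h+\phi^\top u_h+o_h$. Therefore

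$$
0\le\mathbb B_h\widehat V_{h+1}-(\widehat Q_h+o_h)\le\phi^\top\mathrm{err}_h.
$$

The left inequality, monotonicity of $\mathbb B_h$, and backward induction give $\widehat V_h\le V_h^{\widehat\pi,\rho}$.

Let $P\in\mathcal P^\rho$ attain the infima in $\mathbb B_h\widehat V_{h+1}$ for every $h$. With $a=\pi_h^\star(s)$, the right inequality gives

$$
V_h^{\star,\rho}(s)-\widehat V_h(s)\le\mathbb E_{s'\sim P_h(\cdot\mid s,a)}\big[V_{h+1}^{\star,\rho}(s')-\widehat V_{h+1}(s')\big]+\phi(s,a)^\top\mathrm{err}_h.
$$

Hence $\operatorname{SubOpt}(\widehat\pi)\le\sum_{h,i}\bar\phi_{h,i}\,\mathrm{err}_{h,i}$, where $\bar\phi_h=\mathbb E_{d_h^{\pi^\star,P}}[\phi]\in\Delta([d])$.

Since $\mathbb E[\phi_i^2]\ge\bar\phi_{h,i}^2$, definition (1) yields

$$
\bar\phi_{h,i}\sqrt{v_{h,i}}\le\sqrt{C^\star_{\rm rob}}\,\max\{d^{-1/2},\bar\phi_{h,i}\}.
$$

The sum over $i$ is at most $\sqrt{C^\star_{\rm rob}}(\sqrt d+1)\le2\sqrt{C^\star_{\rm rob}d}$. ∎

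### B.2 Proof of Theorem 1

**Step 1: controlling the ridge estimator.** Let $\mathcal F$ be the class of functions

$$
s\mapsto\Big[\max_a\big\{\operatorname{clip}_{[0,1]}(\phi(s,a)^\top\vartheta)+\phi(s,a)^\top u\big\}\Big]_\alpha,\qquad\vartheta\in[-\sqrt d,\sqrt d]^d,\quad u\in[0,L]^d,\quad\alpha\in[0,L].
$$

The ridge estimate of $\theta_{h,i}$ has error $\xi|e_i^\top\Lambda_h^{-1}\theta_h|\le\sqrt{d\xi}\,\|e_i\|_{\Lambda_h^{-1}}$. So we always have

$$
-\sqrt d\le\underline\theta_{h,i}\le\theta_{h,i}\le\underline\theta_{h,i}+2\sqrt{d\xi}\,\|e_i\|_{\Lambda_h^{-1}}.\tag{3}
$$

In particular $[\widehat U_{h+1}]_\alpha\in\mathcal F$.

Discretize each of the $2d+1$ parameters to accuracy $1/(2K)$. Because $\|\phi\|_1=1$, this gives a sup-norm cover of $\mathcal F$ with radius $3/(2K)$ and size at most $e^{3d\xi}$.

For $f\in\mathcal F$, let $\eta_k(f)=f(s_{h+1}^k)-(\phi_h^k)^\top\mu_h^0(f)$, which is conditionally $(L/2)$-sub-Gaussian. Apply Lemma 2 with $\delta'=e^{-4d\xi}$. Except with probability $He^{-\xi}$, every $h$ and every $f$ in the cover satisfy

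$$
\Big\|\sum_{k\in\mathcal D^{\rm aux}}\phi_h^k\eta_k(f)\Big\|_{\Lambda_h^{-1}}\le\tfrac32L\sqrt{d\xi}.
$$

For every vector $x$ we have $\|\sum_k\phi_h^kx_k\|_{\Lambda_h^{-1}}\le\|x\|_2$. Passing from the cover to all of $\mathcal F$ therefore adds at most $\sqrt{K/2}\cdot3/K\le3/2$.

Finally,

$$
(\widehat\mu^{(1)}_{h,i}-\mu^0_{h,i})(f)=e_i^\top\Lambda_h^{-1}\Big(\sum_k\phi_h^k\eta_k(f)-\xi\mu_h^0(f)\Big),
$$

and $\xi\|\mu_h^0(f)\|_{\Lambda_h^{-1}}\le L\sqrt{d\xi}$. By Cauchy–Schwarz, the following holds for $j=1$ and all $h,i$:

$$
\big|F(\widehat\mu^{(j)}_{h,i},\widehat U_{h+1})-u_{h,i}\big|\le\sup_{\alpha\in[0,L]}\big|(\widehat\mu^{(j)}_{h,i}-\mu^0_{h,i})([\widehat U_{h+1}]_\alpha)\big|\le\Gamma^{(j)}_{h,i}.\tag{4}
$$

**Step 2: controlling the subsampled estimator.** Pair the $k$-th trajectories of the two halves, and swap each pair independently with probability $1/2$. This does not change the law of the data. Condition on the pairs.

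At most $HK$ triples $(h,s,a)$ are visited. For a triple visited $N\ge8\xi$ times in total, $N^{\rm aux}-N^{\rm main}$ is a sum of at most $N$ independent signs. It is below $N/2$, which means $N^{\rm aux}<3N^{\rm main}$, except with probability $e^{-N/8}\le e^{-\xi}$. Hence $N^{\rm trim}\le N^{\rm main}$ everywhere, except with probability $HKe^{-\xi}$.

We may generate $\mathcal D^{\rm main}$ as follows. For each $(h,s,a)$, draw an independent i.i.d. list of states from $P_h^0(\cdot\mid s,a)$, and let successive visits use successive entries. Consider the idealized algorithm that reads the first $N_h^{\rm trim}(s,a)$ entries of each list. It coincides with DROP+ on the event just described.

In the idealized algorithm, condition on $\mathcal D^{\rm aux}$ and on the lists for steps after $h$. This fixes $U=\widehat U_{h+1}$ and the weights $c_k=e_i^\top\Sigma_h^\dagger\phi_h^k$, and it leaves the step-$h$ entries independent. If $e_i\in\operatorname{range}(\Sigma_h)$, then $\sum_kc_k\phi_h^k=e_i$ and $\|c\|_2=\|e_i\|_{\Sigma_h^\dagger}$. So $\widehat\mu^{(2)}_{h,i}$ is conditionally unbiased.

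Let $Z$ be the supremum in (4) for $j=2$. Then

$$
\mathbb EZ\le\int_0^L\mathbb E\big|(\widehat\mu^{(2)}_{h,i}-\mu^0_{h,i})(U>t)\big|\,dt\le\frac{L\|c\|_2}2.
$$

Changing the $k$-th entry changes $Z$ by at most $L|c_k|$. By McDiarmid's inequality, $Z\le L\|c\|_2(\frac12+\sqrt{\xi/2})\le\Gamma^{(2)}_{h,i}$ except with probability $e^{-\xi}$. Thus (4) also holds for $j=2$ and all $h,i$, except with additional probability $dHe^{-\xi}$.

**Step 3: bounding the penalties.** By Lemma 3, $\Lambda_h\succeq KG_h/4$ for all $h$, except with probability $dHe^{-\xi}$. In that case

$$
\|e_i\|_{\Lambda_h^{-1}}\le2\sqrt{v_{h,i}/K}.
$$

Now suppose $K\ge32\xi/d^{\rm b}_{\min}$. Then at most $HK$ triples have positive probability. By the Chernoff bound, all of them satisfy $N_h^{\rm aux}(s,a)\ge Kd_h^{\rm b}(s,a)/4\ge8\xi$, except with probability $HKe^{-\xi}$. On this event $\Sigma_h\succeq KG_h/12$. Whenever $v_{h,i}<\infty$, it follows that

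$$
e_i\in\operatorname{range}(\Sigma_h),\qquad\underline\theta_{h,i}=\theta_{h,i},\qquad\Gamma^{(2)}_{h,i}\le7L\sqrt{\xi v_{h,i}/K}.
$$

**Step 4: finishing up.** The five failure probabilities sum to at most $5dHKe^{-\xi}=\delta$. Since $u_{h,i}\in[0,L_h-1]$, inequality (4) gives

$$
0\le u_{h,i}-\widehat u_{h,i}\le2\min_j\Gamma^{(j)}_{h,i}.
$$

Together with (3) and Step 3, this verifies the hypotheses of Lemma 6 with $\eta=20L\sqrt{d\xi/K}$. After the burn-in it verifies them with $\eta=14L\sqrt{\xi/K}$. ∎

### B.3 Proof of Proposition 1

Split the trajectories into $H$ equal folds, and use only fold $h$ at step $h$. Then $\widehat U_{h+1}$ is independent of the data used at step $h$.

(i) Use only the second estimator, with $\mathcal T_h$ equal to the step-$h$ transitions of fold $h$. Lemma 3 gives $\Sigma_h\succeq\frac K{2H}G_h-\xi I\succeq\frac K{4H}G_h\succ0$, so $\theta_h$ is determined exactly. The McDiarmid argument of Step 2 applies after conditioning on $\widehat U_{h+1}$ and on the fold's step-$h$ state-action pairs. Lemma 6 then applies with $\eta=8L\sqrt{H\xi/K}$.

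(ii) Split each fold into $\lceil8\xi\rceil$ groups of size $N=\lfloor K/(H\lceil8\xi\rceil)\rfloor$. If $N=0$, the claimed bound exceeds $H$ for a suitable $c$. If $v_{h,i}=\infty$, set $\widehat u_{h,i}=0$ and $\underline\theta_{h,i}=-\sqrt d$.

Otherwise, give sample $k$ of a group the weight $e_i^\top G_h^\dagger\phi_h^k/N$. The resulting estimates of $\theta_{h,i}$ and of each $\mu^0_{h,i}(\widehat U_{h+1}>t)$ are unbiased, with variance at most $v_{h,i}/N$. Integrating over $t$ shows that the plug-in estimate of $u_{h,i}$ has expected error at most $L\sqrt{v_{h,i}/N}$.

By the Markov and Hoeffding inequalities, the median over groups of either estimate has error at most $4L\sqrt{v_{h,i}/N}$, except with probability $e^{-\xi}$. Subtract this width, clip $\widehat u_{h,i}$ as before, and apply Lemma 6 with $\eta=16L/\sqrt N$.

In both cases the failure probability is at most $2dHe^{-\xi}\le\delta$. ∎

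## C Analysis for the Lower Bounds

### C.1 Construction of the hard instances

Let $m=\lfloor d/8\rfloor$. Fix an integer $n$ and numbers $\beta,\chi$ with

$$
1\le n\le m,\qquad0<\beta\le\frac{1-\rho}{4L},\qquad\chi\in\{0,1\},\qquad\chi\beta\le\rho,
$$

and set

$$
\tau=\frac{2^{14}\beta^2}{Cdn}.\tag{5}
$$

**States.** We identify the states with the $d$ feature coordinates and partition them into four sets:

- signal coordinates $I=\{0,1\}\times\{+,-\}\times[m]$;
- nuisance coordinates $J=\{0,1\}\times[n]$;
- a single coordinate $\mathsf g$;
- the remaining set $O$, which is nonempty, with a distinguished element $\mathsf o$.

The states in $\mathcal S_0=I\cup O$ are *bad*, and those in $\mathcal S_1=J\cup\{\mathsf g\}$ are *good*.

**Features and rewards.** The actions are $0,1,2$, and we call action $2$ the *probe*. For $a\in\{0,1\}$, let $\psi_a$ be the uniform distribution on the $2m$ signal coordinates $(a,\cdot,\cdot)$. Let $\bar e_a$ be the uniform distribution on the $n$ nuisance coordinates $(a,\cdot)$.

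For $a\in\{0,1\}$, set $\phi(s,a)=\psi_a$ at bad states and $\phi(s,a)=e_{\mathsf g}$ at good states. For the probe, set

$$
\phi(s,2)=\begin{cases}\frac18\big(e_s+\beta\bar e_{1-a}+(7-\beta)e_{\mathsf o}\big),&s=(a,+,l)\in I,\\[2pt] \frac18\big(e_s+\chi\beta\bar e_a+(7-\chi\beta)e_{\mathsf o}\big),&s=(a,-,l)\in I,\\[2pt] e_s,&s\notin I.\end{cases}
$$

The reward vector is $\theta_h=e_{\mathsf g}$ at every step.

**Transitions.** Step $h$ has parameters $z_h\in[1,256d]^n$ and $w_h\in[0,1]^n$. Let $Z_h=\sum_jz_{h,j}$. Define a distribution $\nu_h$ on the good states by

$$
\nu_h((a,j))=\frac{z_{h,j}}{2Z_h}\big(1-e^{-4\tau Z_h}\big),\qquad\nu_h(\mathsf g)=e^{-4\tau Z_h}.
$$

This form will let us simulate the data exactly from Poisson processes. By (5) and $C\ge2^{21}$, we have $4\tau Z_h\le8\beta^2\le1/(2L)$. Consequently

$$
\nu_h(J)\le\frac1{2L},\qquad\nu_h(s)\ge\tau\quad(s\in\mathcal S_1).\tag{6}
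$$

Put $\bar w_{h,1}=\frac1n\sum_jw_{h,j}$ and $\bar w_{h,0}=1-\bar w_{h,1}$. The nominal factors are

$$
\mu^0_{h,i}=q_{h,i}\,\nu_{h+1}+(1-q_{h,i})\operatorname{Unif}(\mathcal S_0),
$$

where $\nu_{H+1}=\nu_1$ and the probabilities $q_{h,i}\in[0,1]$ are as follows.

| $i$ | $(a,+,l)$ | $(a,-,l)$ | $(1,j)$ | $(0,j)$ | $\mathsf g$ | $i\in O$ |
|---|---|---|---|---|---|---|
| $q_{h,i}$ | $\rho+\beta\bar w_{h,a}$ | $\rho-\chi\beta\bar w_{h,a}$ | $w_{h,j}$ | $1-w_{h,j}$ | $1-\rho/2$ | $\rho/2$ |

The parameters vary only at the steps in $\mathcal H=\{2,\dots,\lfloor H/2\rfloor+1\}$. At all other steps, every $z_{h,j}$ and $w_{h,j}$ equals $1$.

**Data.** Let $\zeta=\frac12\nu_1+\frac12\operatorname{Unif}(\mathcal S_0)$. The behavior policy is uniform, except that it always probes at bad states when $\chi=0$.

At a bad state, the actions that $\pi^{\rm b}$ can take lead to a good state with the following nominal probabilities:

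$$
\begin{array}{ll}
\text{probe at }(a,+,l):&\frac{\rho+\beta}8+\frac{(7-\beta)\rho}{16},\\[2pt]
\text{probe at }(a,-,l):&\frac\rho8+\frac{(7-\chi\beta)\rho}{16},\\[2pt]
\text{probe in }O:&\frac\rho2,\\[2pt]
\text{action }0\text{ or }1\text{ (only if }\chi=1):&\rho.
\end{array}\tag{7}
$$

None of these depends on $(z_h,w_h)$.

### C.2 Properties of the hard instances

Let $P'$ be the kernel obtained by replacing every $q_{h,i}$ by $(q_{h,i}-\rho)_+$. Then $P'\in\mathcal P^\rho$. Under $P^0$ or $P'$, and under any policy, $s_h$ has law $\nu_h$ given that it is good, and is uniform on $\mathcal S_0$ given that it is bad.

For a policy $\pi$, let $\bar\pi_h(a)$ be the average of $\pi_h(a\mid s)$ over $s\in\mathcal S_0$.

**Lemma 7 (Values).** The policy $\pi^\star$ never probes. Moreover, for any $\gamma\in(0,1]$, any bits $(b_h)_{h\in\mathcal H}$ and any policy $\pi$,

$$
\operatorname{SubOpt}(\pi)\ge2^{-11}L\beta\gamma\sum_{h\in\mathcal H}\mathbf 1\{\bar w_{h,b_h}-\bar w_{h,1-b_h}\ge\gamma\}\,\big(1-\bar\pi_h(b_h)\big).
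$$

*Proof.* We show by backward induction that $V_h^{\star,\rho}$ is constant on each of $\mathcal S_0$ and $\mathcal S_1$, and that its value on $\mathcal S_1$ exceeds its value on $\mathcal S_0$ by some $D_h\in[0,L_h]$. Suppose this holds at step $h+1$. Then $P'_h$ attains the infima in $\mathbb B_hV_{h+1}^{\star,\rho}$, since it moves as much mass as possible to the bad states.

At a bad state all rewards vanish. Under $P'_h$, action $a\in\{0,1\}$ reaches a good state with probability $\beta\bar w_{h,a}/2$. For the better of the two actions this is at least $\beta/4$. The probe reaches a good state with probability at most $\beta/8$.

At a good state, actions $0$ and $1$ earn reward $1$ and stay good with probability $(1-3\rho/2)_+$. At $\mathsf g$ the probe is identical to them. At a state in $J$, the probe loses reward $1$ and gains at most $\rho D_{h+1}/2\le1/2$ in future value.

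Hence $\pi^\star$ never probes, the value is constant on each class, and

$$
D_h=1+\Big[(1-3\rho/2)_+-\tfrac\beta2\max_a\bar w_{h,a}\Big]D_{h+1}\in[1/2,\,L_h].
$$

This completes the induction. It also shows that $Q^{\star,\rho}$ is the optimal Q-function of the ordinary MDP with kernel $P'$.

Next we show that $D_{h+1}\ge L/8$ for $h\in\mathcal H$. If $L\le4$, this follows from $D_{h+1}\ge1/2$. Otherwise, use $D_t\ge1+(1-2/L)D_{t+1}$ and $H-h\ge L/4$ to get

$$
D_{h+1}\ge\frac L2\big(1-e^{-1/2}\big)\ge\frac L8.
$$

So whenever the indicator in the lemma equals $1$, every action other than $b_h$ has a gap of at least $(\beta\gamma/8)(L/8)$ at every bad state.

Under $P'$ and any policy, the bad class is left with probability at most $\beta/2$. It is entered from the good class with probability at least $\rho$. By Lemma 4, it has probability at least $1/32$ at every step. Finally, the performance difference identity gives

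$$
\operatorname{SubOpt}(\pi)\ge V_1^{\star,\rho}(\zeta)-V_1^{\pi,P'}(\zeta)=\sum_h\mathbb E_{\pi,P'}\big[V_h^{\star,\rho}(s_h)-Q_h^{\star,\rho}(s_h,a_h)\big].
$$

All gaps are nonnegative. Keeping only the bad states at the steps in $\mathcal H$ proves the lemma. ∎

**Lemma 8 (Coverage).** For every choice of the parameters,

$$
C^\star_{\rm rob}\le C,\qquad d^{\rm b}_{\min}\ge\frac\tau{96},\qquad\frac1\kappa\le Cd^2+\frac{96}\tau.
$$

If $\chi=1$, then (2) holds as well.

*Proof.* Consider $\pi^{\rm b}$ under $P^0$. By (7), the probability of moving from bad to good lies in $[\rho/2,\frac78(\rho+\beta)]$. By (6), the probability of moving from good to bad lies in $[\rho/3,\frac2{3L}]$. Both intervals are contained in $[\rho/3,\min\{7/8,2/L\}]$.

By Lemma 4, each class has probability at least $1/32$ at every step. So for every action that $\pi^{\rm b}$ can take,

$$
d_h^{\rm b}(s,a)\ge\frac1{96|\mathcal S_0|}\ge\frac1{96d}\quad(s\in\mathcal S_0),\qquad d_h^{\rm b}(s,a)\ge\frac{\nu_h(s)}{96}\ge\frac\tau{96}\quad(s\in\mathcal S_1).\tag{8}
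$$

This proves (2) when $\chi=1$. Since $\tau\le1/d$, it also proves the bound on $d^{\rm b}_{\min}$.

If $e_i=\sum_sc_s\phi(s,2)$, then Cauchy–Schwarz gives $v_{h,i}\le\sum_sc_s^2/d_h^{\rm b}(s,2)$. For $i\in I$, there are $a'\in\{0,1\}$ and $\beta'\in\{0,\beta\}$ with

$$
e_i=8\phi(i,2)-(7-\beta')\phi(\mathsf o,2)-\frac{\beta'}n\sum_{j=1}^n\phi((a',j),2).
$$

Using (5), (8) and $C\ge2^{21}$, we obtain

$$
v_{h,i}\le96\Big(113d+\frac{\beta^2}{n\tau}\Big)=96d\,\big(113+2^{-14}C\big)\le\frac{Cd}{64}.
$$

For $i\in O$, we have $v_{h,i}\le96d\le Cd/64$. The feature $e_{\mathsf g}$ has probability at least $1/48$, so $v_{h,\mathsf g}\le48$.

At every state, $\pi^\star$ uses one of the features $\psi_0,\psi_1,e_{\mathsf g}$. Thus, under any kernel, $\mathbb E[\phi_i^2]$ vanishes on $J\cup O$ and is at most $1/(2m)^2\le64/d^2$ on $I$. Substituting into (1) gives $C^\star_{\rm rob}\le C$.

Finally, for any vector $u$, the bounds on $v_{h,i}$ give $\sum_{i\in\mathcal S_0}u_i^2\le Cd^2\,u^\top G_hu$. Since $\phi(s,2)=e_s$ on $\mathcal S_1$, (8) gives $\sum_{i\in\mathcal S_1}u_i^2\le(96/\tau)\,u^\top G_hu$. Adding the two inequalities bounds $1/\kappa$. ∎

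The next lemma isolates the information that the data carry about one step. Define the *reduced experiment* at step $h$ as follows. Independently for each $j\in[n]$, observe

$$
N_j\sim\operatorname{Poisson}(4\tau Kz_{h,j})\quad\text{and then }N_j\text{ independent }\operatorname{Bernoulli}(w_{h,j})\text{ marks}.
$$

**Lemma 9 (Information).** Fix $h\in\mathcal H$ and the parameters of all other steps. The dataset can be generated from the reduced experiment by a randomized procedure that does not depend on $(z_h,w_h)$.

*Proof.* Give each mark an independent uniform time in $[0,K]$. This produces independent marked Poisson processes with rates $4\tau z_{h,j}$.

Generate trajectory $k$ up to and including the class, good or bad, of $s_h^k$. This does not involve $(z_h,w_h)$.

If the class is bad, draw $s_h^k$ uniformly from $\mathcal S_0$, draw the action, and draw the next class using (7).

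If the class is good, inspect the time interval $(k-1,k]$. If it contains no arrival, set $s_h^k=\mathsf g$. Otherwise, let $j$ be the process of its first arrival, and set $s_h^k=(a,j)$ with $a$ uniform in $\{0,1\}$. This state has law exactly $\nu_h$. Now draw the action.

- If it is a probe at $(a,j)$, declare the next class good exactly when the mark of the first arrival equals $a$.
- In every other case, declare the next class good with probability $1-\rho/2$.

The rest of the trajectory involves only the parameters of other steps. Different trajectories use disjoint time intervals, so they are independent given the parameters and have the correct law. ∎

### C.3 Proof of Theorem 2

**Step 1: reducing to testing.** Independently for each $h\in\mathcal H$, draw a uniform bit $b_h$. Then draw $(z_h,w_h)$ from a finitely supported prior $\Pi_{b_h}$. Suppose that for some $\gamma\in(0,1]$ the priors have two properties.

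- **(P1)** Under $\Pi_b$, we have $\bar w_{h,b}-\bar w_{h,1-b}\ge\gamma$ with probability at least $15/16$.
- **(P2)** The laws of the reduced experiment under $\Pi_0$ and $\Pi_1$ are within TV distance $1/8$.

Let $\pi$ be the output of any algorithm. By Lemma 9, (P2), and $\bar\pi_h(0)+\bar\pi_h(1)\le1$,

$$
\mathbb E\big[1-\bar\pi_h(b_h)\big]\ge\frac12\Big(1-\frac18\Big)=\frac7{16}.
$$

Let $X\in[0,1]$ be the sum in Lemma 7 divided by $|\mathcal H|$. By (P1), $\mathbb EX\ge7/16-1/16=3/8$. Hence

$$
\mathbb P(X>1/6)\ge\frac{3/8-1/6}{5/6}=\frac14.
$$

Since $|\mathcal H|\ge H/3$, Lemma 7 shows that $\operatorname{SubOpt}(\pi)>2^{-16}HL\beta\gamma$ with probability at least $1/4$ under the prior. The same then holds for some instance in the support of the prior. It remains to verify (P1) and (P2) with

$$
\beta\gamma=\frac{2^{16}\epsilon}{HL}.\tag{9}
$$

**Step 2: proving part (a).** Take

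$$
n=1,\qquad\chi=0,\qquad\beta=\frac{1-\rho}{4L},\qquad\gamma=\frac{2^{18}\epsilon}{(1-\rho)H}\le\frac12,
$$

so that (9) holds. Let $\Pi_b$ be the point mass at $z=1$ and $w=\frac12+(b-\frac12)\gamma$. Then (P1) holds.

The KL divergence between the two reduced experiments is

$$
4\tau K\,\gamma\log\frac{1+\gamma}{1-\gamma}\le16\tau K\gamma^2=\frac{2^{50}K}{M}\le2^{-5}.
$$

Pinsker's inequality gives (P2). Lemma 8 gives $d^{\rm b}_{\min}\ge\tau/96\ge(1-\rho)^2/(CdL^2)$.

**Step 3: choosing the priors for part (b).** Take $\gamma=1/2$ and $\beta=2^{17}\epsilon/(HL)\le(1-\rho)/(4L)$. Then (9) holds and

$$
\tau=\frac{2^{48}}{nM}.
$$

Set $\chi=1$ if $\beta\le\rho$, that is, if $\epsilon\le2^{-17}\rho HL$. Otherwise set $\chi=0$. Lemma 8 gives all the stated coverage properties.

Apply Lemma 5 with $\ell=\lceil\log_2(8n)\rceil$. Since $\ell\le\log_2(2d)$ and $d\ge8$, we have $R\le81\ell^2\le162d$, so the points $y_t$ are admissible values of $z_{h,j}$.

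Under $\Pi_b$, independently for each $j$, draw an index $t$ with probability $|\sigma_t|$. Set $z_{h,j}=y_t$, and set

$$
w_{h,j}=\begin{cases}b,&\sigma_t>0,\\1-b,&\sigma_t<0.\end{cases}
$$

Then $\mathbb E[\bar w_{h,1-b}]\le1/64$. By Markov's inequality, $\bar w_{h,1-b}\le1/4$ with probability at least $15/16$. This is (P1).

**Step 4: finishing up.** Put $x=4\tau K$. The assumed bound on $K$ gives $x\le2^{-10}/\ell$, and hence $2exR\le\ell/2$.

For a single $j$, all marks equal $w_{h,j}$. The observation therefore consists of $N_j$ and, when $N_j\ge1$, the bit $w_{h,j}$.

The event $N_j=0$ has the same probability under both priors, because $z_{h,j}$ has the same law. For $k\ge1$ and either value of the bit, the probabilities of the corresponding outcome differ in absolute value by

$$
\Big|\sum_t\sigma_te^{-xy_t}\frac{(xy_t)^k}{k!}\Big|.
$$

Expand the exponential. There is no constant term because $k\ge1$, and the terms of degrees $1,\dots,\ell$ vanish by Lemma 5. The TV distance for one $j$ is thus at most

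$$
\sum_{\substack{k\ge1,\ r\ge0\\k+r>\ell}}\frac{(xR)^{k+r}}{k!\,r!}\le\sum_{q>\ell}\frac{(2xR)^q}{q!}\le\sum_{q>\ell}\Big(\frac{2exR}q\Big)^q\le2^{-\ell}.
$$

The $n$ observations are independent under each prior, so the total TV distance is at most $n2^{-\ell}\le1/8$. This is (P2), and the theorem follows. ∎

### C.4 Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** The upper bound follows from Theorem 1 with $\delta=0.1$.

If $1/p<M$, the lower bound follows from Theorem 2(a). Otherwise, apply Theorem 2(b) with

$$
n=\min\big\{\lfloor d/8\rfloor,\ \lfloor1/(pM)\rfloor\big\}\ge1,
$$

where $n=\lfloor d/8\rfloor$ if $p=0$. The instances satisfy $d^{\rm b}_{\min}\ge1/(nM)\ge p$. Moreover,

$$
nM\ge\tfrac1{16}\min\{dM,1/p\}\ge\tfrac1{32}\min\{dM,M+1/p\},
$$

which gives the claim. ∎

**Proof of Corollary 2.** We use the finite-horizon theorem of Li et al. (2024). It states that for an $S$-state MDP with known rewards in $[0,1]$, if the occupancy of an optimal policy is at most $C^\star d_h^{\rm b}$ at every step, then $\widetilde O(SC^\star H^3/\epsilon^2)$ trajectories suffice to find an $\epsilon$-optimal policy with high probability, for every $\epsilon\in(0,H]$.

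By (2), it follows that $\widetilde O(dH^3/\epsilon^2)$ trajectories give a policy that is $\epsilon/2$-optimal under $P^0$. Every policy satisfies $0\le V_1^{\pi,P^0}-V_1^{\pi,\rho}\le\rho H^2$. This policy is therefore $\epsilon$-optimal for the robust problem when $\rho\le\epsilon/(2H^2)$.

Now suppose $\rho\ge2^{17}\epsilon/H^2$. Then $\epsilon\le2^{-17}\rho HL$: if $L=H$ this is the assumption, and if $L=1/\rho$ it follows from $\epsilon\le2^{-19}H$. So the instances of Theorem 2(b) with $n=\lfloor d/8\rfloor$ are well covered, and they require $\Omega(dM/\log d)$ trajectories. The first bound of Theorem 1 matches this up to logarithmic factors. ∎
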